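# A Supporting-Hyperplane Proof of the Exact SDP Reformulation for Risk-Averse Distributionally Robust Multi-Item Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

Consider a multi-item newsvendor who maximizes the worst-case conditional value-at-risk of profit over all demand distributions on $\mathbb R^n$ with a given mean and a given positive definite covariance matrix. Liu, Gao, Zhang, and Zheng (2026) show that this problem is equivalent to a semidefinite program with one matrix inequality and exponentially many linear constraints. We give a short proof of their theorem. We take one subgradient, test it on two-point distributions, and complete a square. No minimax theorem, conic duality theorem, Boolean quadric polytope, or matrix factorization theorem is needed. The same proof gives their correlation-splitting reformulation and shows that it decomposes by cluster for every partition. We also show that their cluster-wise optimality gap bound is false as stated, already for two items. We prove a fixed-decision version of it and give a valid gap bound in terms of marginal standard deviations.

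*Key words:* distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; semidefinite program; supporting hyperplane

## 1. Introduction

A seller who stocks many products often knows little about demand beyond its first two moments, and may care more about poor outcomes than about average profit. A natural objective is then the conditional value-at-risk (CVaR) of profit under the least favorable distribution with those moments. With $n$ items, profit is the minimum of $2^n$ affine functions of demand. The classical semidefinite programming (SDP) reformulation has one positive semidefinite (PSD) constraint for each of them.

The main theorem of Liu et al. (2026), their Theorem 1, replaces these constraints by one PSD constraint and $2^n$ linear ones. Their proof has four stages:

1. A minimax theorem moves the CVaR threshold outside the worst case.
2. The inner problem is lifted to a constrained Boolean quadric polytope (CBQP).
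3. Exactness of the lifting follows from Carathéodory's theorem, a pseudoinverse factorization theorem, and a Gaussian mixture construction.
4. The polytope is described linearly, and the lifted program is dualized under Slater's condition.

Our first contribution is a proof that needs none of these stages. Worst-case CVaR is a convex function of the prescribed moments, and a subgradient of this function is a quadratic polynomial in demand. Testing the subgradient inequality on two-point distributions shows that the polynomial is strictly convex and identifies the CVaR threshold. Completing the square then yields an optimal solution of the SDP. The proof works under the original assumptions, for every fixed order vector. Its only external ingredient is the existence of subgradients in finite dimensions.

Our second contribution concerns the model that retains covariances only within clusters. The same argument proves its SDP reformulation (their Theorem 2), without PSD matrix completion. It also shows that this model separates into cluster subproblems for every partition, which Liu et al. prove for singleton clusters.

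Our third contribution concerns their Theorem 3, a bound on the loss from splitting. That statement cannot be reproved, because it is false. We give a counterexample, a short proof of the inequality that their argument does establish, and a valid bound that contains their Theorem 4(a).

**Structure of the paper.** Section 2 discusses earlier work. Section 3 presents the model and the main theorem, and Section 4 treats correlation splitting. Section 5 concludes. The proofs are in Appendix EC.1, and the main one, in Section EC.1.1, can be read directly after Section 3.

## 2. Literature Review

Two lines of work lead to the theorem considered here.

The first bounds expectations by polynomials. Scarf (1957) solves the single-item mean–variance newsvendor problem, and Isii (1962) proves duality for general moment problems by separation. Delage and Ye (2010) and Hanasusanto et al. (2015) use such duality to derive SDPs with one PSD constraint per affine piece. For CVaR, the duality is usually preceded by the minimax theorem of Shapiro and Kleywegt (2002).

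The second lifts the joint moments of the random data and an optimal binary response. It goes back to Natarajan et al. (2011). Natarajan and Teo (2017) show that one PSD constraint and a convex-hull constraint suffice, and they connect the risk-neutral newsvendor to the Boolean quadric polytope. Padmanabhan et al. (2021) treat block-diagonal moment information through chordal matrix completion. Unluturk et al. (2026) use related decompositions for maxima of quadratics. The closest work is Liu et al. (2026), who extend the lifting to CVaR. The formulations below, and their labels, are theirs.

Our proof belongs to the first line, and its tools are classical. The subgradient step is the perturbation form of Isii's separation argument (see Rockafellar 1970). Completing the square amounts to taking a Schur complement in the classical PSD constraints. The two-point estimate is an elementary case of the representation of CVaR as a worst-case conditional expectation (see Artzner et al. 1999). What we add is their combination: the subgradient is taken for CVaR itself, so no minimax step is needed, and the reduced SDP is obtained without lifting.

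## 3. Model Formulation and Exact Reformulation

**Notation.** We write $a^+=\max\{a,0\}$, $[n]=\{1,\dots,n\}$, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The componentwise minimum is $\wedge$, and $e$ is the vector of ones. Random demand is $\tilde d$, and $d$ is a realization.

### 3.1. Risk-Averse Newsvendor Model

Prices and costs satisfy $p>c>0$ componentwise, and $P=\operatorname{diag}(p)$. An order $y\in\mathbb R^n$ earns $\pi(y,d)=p^\top(y\wedge d)-c^\top y$. For $\eta\in(0,1]$ and an integrable random profit $X$, we use the definition of Rockafellar and Uryasev (2000):

$$
\mathrm{CVaR}_\eta(X)=\sup_{v\in\mathbb R}\Big\{v+\frac1\eta\,\mathbb E\big[\min(X-v,0)\big]\Big\}. \tag{1}
$$

Let $\mathscr F$ contain all distributions on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma\succ0$. The problem is

$$
\Pi=\max_{y\in\mathbb R^n}\varphi(y),\qquad 
\varphi(y):=\inf_{F\in\mathscr F}\mathrm{CVaR}_{\eta,F}\big(\pi(y,\tilde d)\big). \tag{P}
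$$

### 3.2. SDP Reformulation

The reformulation has variables $y,\beta,\delta\in\mathbb R^n$, scalars $\bar v,\alpha,\tau,\gamma$, and symmetric $n\times n$ matrices $\Gamma,V$:

$$
\begin{aligned}
\max\quad&\bar v+(p-c)^\top y-\frac1\eta\Big(\alpha-\gamma+\mu^\top\beta+\langle\Gamma,\Sigma+\mu\mu^\top\rangle\Big)\\
\text{s.t.}\quad&
\begin{pmatrix}
\Gamma&\frac12\beta&\frac12P\\
\frac12\beta^\top&\alpha&\frac12(\delta-Py)^\top\\
\frac12P&\frac12(\delta-Py)&V
\end{pmatrix}\succeq0,\\
&\delta^\top w+w^\top Vw\le\tau,\quad\forall w\in\{0,1\}^n,\\
&\gamma+\tau+\bar v=0,\qquad\gamma\le0.
\end{aligned}\tag{B-R}
$$

**Theorem 1** (Liu et al. 2026, Theorem 1). *For every fixed $y\in\mathbb R^n$, the maximum in (B-R) over the remaining variables is attained and equals $\varphi(y)$. Problems (P) and (B-R) therefore have the same optimal value and the same set of optimal order vectors, and this set is nonempty.*

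It helps to read the variables as the coefficients of two polynomials,

$$
q(d)=d^\top\Gamma d+\beta^\top d+\alpha,\qquad h(w)=w^\top Vw+\delta^\top w.
$$

The expectation $\bar q:=\mathbb E_F[q(\tilde d)]$ is the same for all $F\in\mathscr F$, and the objective of (B-R) equals

$$
(p-c)^\top y+\bar v+\frac{\gamma-\bar q}{\eta}. \tag{2}
$$

Evaluating the matrix in (B-R) at the vector $(d,1,w)$ shows that the PSD constraint is equivalent to

$$
q(d)+w^\top P(d-y)+h(w)\ge0,\qquad\forall d,w\in\mathbb R^n. \tag{3}
$$

Such vectors suffice by scaling and continuity.

This reading explains why one PSD constraint is enough. The $2^n$ pieces of the profit differ only through a term that is linear in $w$. Minimizing $q(d)+w^\top P(d-y)$ over $d$ therefore gives a single quadratic function of $w$, which we take to be $-h$.

## 4. Correlation-Splitting Approximation

### 4.1. Formulation and Decomposition

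Partition $[n]$ into clusters $N_1,\dots,N_R$. A superscript $r$ denotes the subvector or principal submatrix on $N_r$. Let $\mathscr F^c\supseteq\mathscr F$ prescribe only $\mu$ and $\Sigma^1,\dots,\Sigma^R$. Define $\varphi^c$ and $\underline\Pi$ as in (P), with $\mathscr F^c$ in place of $\mathscr F$. Let $\varphi_r$ and $\Pi_r$ refer to Problem (P) for cluster $r$ alone.

Give each cluster its own scalar $\tau^r$ and polynomials $q_r,h_r$ of the form above. Let $\bar q_r$ be the expectation of $q_r$ under the prescribed moments. In this notation, the split SDP of Liu et al. is

$$
\begin{aligned}
\max\quad&(p-c)^\top y+\bar v+\frac1\eta\Big(\gamma-\sum_r\bar q_r\Big)\\
\text{s.t.}\quad&q_r(d^r)+(w^r)^\top P^r(d^r-y^r)+h_r(w^r)\ge0,\quad\forall d^r,w^r\in\mathbb R^{N_r},\ r\in[R],\\
&h_r(w^r)\le\tau^r,\quad\forall w^r\in\{0,1\}^{N_r},\ r\in[R],\\
&\gamma+\sum_r\tau^r+\bar v=0,\qquad\gamma\le0.
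\end{aligned}\tag{C-R}
$$

As in (3), the first line of constraints consists of $R$ PSD constraints.

**Theorem 2.** *For every partition and every fixed $y$, the maximum in (C-R) over the remaining variables is attained and equals $\varphi^c(y)$. Moreover, $\varphi^c(y)=\sum_r\varphi_r(y^r)$, and so $\underline\Pi=\sum_r\Pi_r$.*

The first assertion is the reformulation in Proposition 3 and Theorem 2 of Liu et al. The second extends their Proposition 4, which they obtain for singletons from comonotonic additivity (Dhaene et al. 2002).

### 4.2. Optimality Gap

The bound in their Theorem 3 is built from the following problem, in which $(y,\bar v)$ is given:

$$
\begin{aligned}
\Phi_C(y,\bar v)=\min_{x,t^r,Q^r,T^r}\quad&\sum_r\Big(\langle P^r,Q^r(\Sigma^r)^{1/2}\rangle+(\mu^r-y^r)^\top P^rt^r\Big)-\bar vx\\
\text{s.t.}\quad&T^r\succeq t^r(t^r)^\top+Q^r(Q^r)^\top,\quad r\in[R],\\
&(x,t^r,T^r)\in\operatorname{conv}\{(w_0,w,ww^\top):w_0,w\text{ binary},\ w\le w_0e\},\quad r\in[R].
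\end{aligned}\tag{C-F}
$$

We have written their PSD constraint through its Schur complement. Let $\Phi_B$ be the value of (C-F) when all items form one cluster. For a minimizer of (C-F), set

$$
\Delta^r_\mu=(\mu^r-y^r)^\top P^rt^r,\qquad
\Delta^r=\langle P^r,Q^r(\Sigma^{1/2})^r\rangle+\Delta_\mu^r,
$$

$$
G^r=\min\{\Delta^r,\Delta^r_\mu,0\},\qquad U=\min_rG^r-\Phi_C(y,\bar v)-\bar vx.
$$

Their Theorem 3 asserts that $\eta(\Pi-\underline\Pi)\le U$ whenever $(y,\bar v)$ comes from an optimal solution of (C-R).

**Proposition 1.** *Take $n\ge2$ singleton clusters with $\mu=0$, $\Sigma=I$, $p_i=1$, $c_i=\kappa\in(0,1/2]$, and $\eta=1/(50(1-\kappa))$. Then (C-R) has an optimal solution at which $U=(n-1)/14$ for every minimizer of (C-F), whereas*

$$
\eta(\Pi-\underline\Pi)\ge\frac{7n}{50}-\sqrt{n\eta}-n\sqrt{\kappa\eta}.
$$

For $n=2$ and $\kappa=10^{-4}$, the right-hand side exceeds $0.077$, while $U<0.072$. For $n=50$ and $\kappa=1/10$, it exceeds $3.58$, while $U=3.5$. The asserted bound thus fails in both instances. The zero mean is immaterial, since translating $\mu$ and $y$ by the same vector changes neither the gap nor $U$.

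The error lies in Step 4 of the proof of their Lemma EC.5. That step bounds the full-information objective at the optimizer of the split problem, and then uses the result as a bound on the maximum of that objective. What the argument establishes is the following comparison at a common decision.

**Proposition 2.** *For every $(y,\bar v)$ and every minimizer of (C-F), we have $\Phi_B(y,\bar v)-\Phi_C(y,\bar v)\le U$.*

The optimal values can be compared by the mean-replacement argument that Liu et al. use for their Theorem 4(a). It applies to any number of clusters.

**Proposition 3.** *For every partition,*

$$
0\le\eta(\Pi-\underline\Pi)\le\min_{r\in[R]}\sum_{i\notin N_r}p_i\sqrt{\Sigma_{ii}}.
$$

In particular, if $R=2$ and all variances in one cluster are at most $\sigma^2$, the gap is $O(\sigma)$. Their Theorem 4(a) is therefore unaffected by the counterexample.

## 5. Conclusions

Under mean–covariance ambiguity on $\mathbb R^n$ with $\Sigma\succ0$, the exact SDP reformulation of the CVaR newsvendor problem follows from one supporting hyperplane and one completed square. The same is true of its correlation-splitting version.

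The lifting proof retains one advantage: it constructs a worst-case distribution for each fixed order and threshold, which our proof does not. Finding a valid gap bound that is both computable from the split solution and sensitive to the correlations is a natural next step.

## EC.1. Technical Proofs

### EC.1.1. Proof of Theorem 1

We use one standard fact (Rockafellar 1970, Theorem 23.4). If $f$ is a finite convex function on a convex set $K\subseteq\mathbb R^k$ and $z_0$ is an interior point of $K$, then some $g$ satisfies $f(z)\ge f(z_0)+\langle g,z-z_0\rangle$ for all $z\in K$.

Fix $y$ and define

$$
\ell(d)=\min_{w\in\{0,1\}^n}w^\top P(d-y)=-\sum_ip_i(y_i-d_i)^+,
$$

$$
\rho(F)=\mathrm{CVaR}_{\eta,F}\big(\ell(\tilde d)\big),\qquad f_0=\inf_{F\in\mathscr F}\rho(F).
$$

Since $\pi(y,d)=(p-c)^\top y+\ell(d)$, we have $\varphi(y)=(p-c)^\top y+f_0$. By (2), we must show that the largest feasible value of $\bar v+(\gamma-\bar q)/\eta$ is $f_0$.

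**Step 1: No feasible solution exceeds $f_0$.**

Taking $w=0$ in (3) gives $q(d)\ge0\ge\gamma$. Taking a binary $w$ that attains $\ell(d)$ gives $q(d)+\ell(d)\ge-\tau=\gamma+\bar v$. Together,

$$
\min(\ell(d)-\bar v,0)\ge\gamma-q(d).
$$

With $v=\bar v$ in (1), this yields $\rho(F)\ge\bar v+(\gamma-\bar q)/\eta$ for every $F\in\mathscr F$.

**Step 2: Taking a subgradient.**

Consider all distributions with finite second moments. Their moment pairs $(m,S)=(\mathbb E[\tilde d],\mathbb E[\tilde d\tilde d^\top])$ form the convex set $K=\{(m,S):S\succeq mm^\top\}$, since each such pair is realized by a possibly degenerate Gaussian. Let $f(m,S)$ be the infimum of $\rho(F)$ over distributions with moments $(m,S)$.

By (1), $\rho$ is a supremum of affine functions of $F$, so mixing distributions shows that $f$ is convex. It is finite because

$$
0\ge\rho(F)\ge\frac1\eta\mathbb E_F[\ell(\tilde d)]\ge-\frac1\eta\sum_ip_i\sqrt{\mathbb E_F[(\tilde d_i-y_i)^2]},
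$$

and the last expression depends only on $(m,S)$.

As $\Sigma\succ0$, the point $(\mu,\Sigma+\mu\mu^\top)$ is interior to $K$. Let $g$ be a subgradient there, and put $q(d)=\alpha-\eta\langle g,(d,dd^\top)\rangle$, with $\alpha$ to be chosen. Then every $F$ with finite second moments satisfies

$$
\eta\rho(F)+\mathbb E_F[q(\tilde d)]\ge\eta f_0+\bar q. \tag{EC.1}
$$

**Step 3: Testing on two points.**

Let $F$ put mass $\eta$ at $d$ and mass $1-\eta$ at $d'$. Dropping the nonpositive contribution of $d'$ from (1) gives $\rho(F)\le\sup_v\{v+\min(\ell(d)-v,0)\}=\ell(d)$. Hence

$$
\eta\big(\ell(d)+q(d)\big)+(1-\eta)q(d')\ge\eta f_0+\bar q,\qquad\forall d,d'\in\mathbb R^n. \tag{EC.2}
$$

First take $d'=d$, so that $q\ge\text{constant}-\eta\ell$. The function $-\ell$ is nonnegative and is unbounded above on every line through the origin. On each such line, $q$ is thus a nonconstant polynomial of degree at most two that is bounded below. Its quadratic coefficient must be positive, so $\Gamma\succ0$.

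We may therefore choose $\alpha$ so that $q(d)=(d-a)^\top\Gamma(d-a)$ for some $a\in\mathbb R^n$. Now take $d'=a$ in (EC.2):

$$
\ell(d)+q(d)\ge f_0+\bar q/\eta=:\bar v,\qquad\forall d\in\mathbb R^n. \tag{EC.3}
$$

**Step 4: Completing the square.**

Set

$$
V=\tfrac14P\Gamma^{-1}P,\qquad\delta=P(y-a),\qquad\tau=-\bar v,\qquad\gamma=0.
$$

With $d_w=a-\frac12\Gamma^{-1}Pw$, direct expansion gives

$$
q(d)+w^\top P(d-y)+h(w)=(d-d_w)^\top\Gamma(d-d_w), \tag{EC.4}
$$

which proves (3). For binary $w$, evaluate (EC.4) at $d=d_w$ and apply (EC.3):

$$
h(w)=-q(d_w)-w^\top P(d_w-y)\le-q(d_w)-\ell(d_w)\le-\bar v=\tau.
$$

The solution is feasible, and $\bar v+(\gamma-\bar q)/\eta=f_0$. This proves the assertion for fixed $y$, and hence the equivalence of the two problems.

Finally, $\varphi$ is continuous because $\pi$ is Lipschitz in $y$, uniformly in $d$. Since CVaR never exceeds the mean,

$$
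\varphi(y)\le\sum_i\min\{(p_i-c_i)y_i,\ p_i\mu_i-c_iy_i\}.
$$

The right-hand side tends to $-\infty$ as $\|y\|\to\infty$, so an optimal order exists. ∎

### EC.1.2. Proof of Theorem 2

Fix $y$. Given a feasible solution of (C-R), put $q=\sum_rq_r$, $h=\sum_rh_r$, and $\tau=\sum_r\tau^r$. These satisfy the constraints of (B-R), and $\mathbb E_F[q(\tilde d)]=\sum_r\bar q_r$ for all $F\in\mathscr F^c$. Step 1 above shows that the objective is at most $\varphi^c(y)$.

Conversely, repeat Step 2 with the shorter moment vector $(m,S^1,\dots,S^R)$. Its range is $\{S^r\succeq m^r(m^r)^\top,\ r\in[R]\}$, as independent Gaussian blocks show, and the prescribed moments are interior to this set. The finiteness estimate uses only means and diagonal second moments, so it still applies. The resulting $q$ has no cross-cluster terms.

Steps 3 and 4 are unchanged, and they now produce block-diagonal matrices $\Gamma$ and $V$. Thus $q=\sum_rq_r$ with $q_r(d^r)=(d^r-a^r)^\top\Gamma^r(d^r-a^r)$, and $h=\sum_rh_r$. Identity (EC.4) holds in each block.

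Let $\tau^r$ be the maximum of $h_r$ over binary vectors. Then $\sum_r\tau^r\le-\bar v$. Raising $\bar v$ to $-\sum_r\tau^r$ gives a feasible solution of (C-R) with value at least $\varphi^c(y)$, and hence equal to it.

For the decomposition, eliminate $\bar v$ from (C-R). The variable $\gamma\le0$ then appears only in the objective, with coefficient $1/\eta-1\ge0$, so we may set $\gamma=0$. The same holds in (B-R). After this reduction, (C-R) is the sum of $R$ independent copies of (B-R), one per cluster. Theorem 1 gives $\varphi^c(y)=\sum_r\varphi_r(y^r)$. ∎

### EC.1.3. Proof of Proposition 1

**Step 1: Solving (C-R).**

Take $y_i=-24/7$, $\bar v=\gamma=\tau^i=0$, and

$$
q_i(d)=\tfrac7{100}\big(d-\tfrac17\big)^2,\qquad h_i(w)=\tfrac{25}7(w^2-w).
$$

This solution is feasible by (EC.4) with $\Gamma=7/100$ and $a=1/7$. Since $\bar q_i=1/14$, its value is

$$
n\Big(-\tfrac{24}7(1-\kappa)-\tfrac1{14\eta}\Big)=-7n(1-\kappa).
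$$

To see that it is optimal, let $F\in\mathscr F^c$ put mass $1/50$ at $-7e$ and mass $49/50$ at $e/7$. For any order $y$, the profits at these two points satisfy

$$
A\le-7n-\kappa e^\top y,\qquad B\le(1-\kappa)e^\top y.
$$

We have $1/(50\eta)=1-\kappa$ and $49/(50\eta)\ge\kappa$. For every $v$, the expression in braces in (1) is therefore at most

$$
v+(1-\kappa)(A-v)+\kappa(B-v)\le-7n(1-\kappa).
$$

By Theorem 2, the solution above is optimal and $\eta\underline\Pi=-7n/50$.

**Step 2: Computing $U$.**

For singletons, the constraints of (C-F) reduce to $0\le t_i=T_i\le x\le1$ and $Q_i^2\le t_i(1-t_i)$. At the solution of Step 1, the objective is $\sum_i(Q_i+\frac{24}7t_i)$. By the arithmetic–geometric mean inequality,

$$
\sqrt{t(1-t)}\le\tfrac12\Big(7t+\tfrac{1-t}7\Big)=\tfrac{24}7t+\tfrac1{14},
$$

with equality only at $t=1/50$. Every minimizer thus has $t_i=1/50$ and $Q_i=-7/50$. It follows that $\Phi_C=-n/14$, $\Delta^i_\mu>0$, and $G^i=\Delta^i=-1/14$. Hence $U=(n-1)/14$.

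**Step 3: Bounding $\Pi$ from below.**

For $k,k'>0$, take $y=ke$ and $v=-n\kappa k-k'$. With $X=e^\top\tilde d$, we have

$$
\pi(y,\tilde d)-v=X+k'-\sum_i(\tilde d_i-k)^+.
$$

The inequality $(s-k)^+\le s^2/(4k)$ gives

$$
\min\big(\pi(y,\tilde d)-v,0\big)\ge-(-X-k')^+-\sum_i(\tilde d_i-k)^+\ge-\frac{X^2}{4k'}-\sum_i\frac{\tilde d_i^2}{4k}.
$$

Every $F\in\mathscr F$ has $\mathbb E_F[X^2]=n$ and $\mathbb E_F[\tilde d_i^2]=1$. By (1),

$$
\Pi\ge-n\kappa k-k'-\frac n{4k'\eta}-\frac n{4k\eta}.
$$

Choosing $k=1/(2\sqrt{\kappa\eta})$ and $k'=\sqrt n/(2\sqrt\eta)$ gives $\eta\Pi\ge-\sqrt{n\eta}-n\sqrt{\kappa\eta}$. Subtracting $\eta\underline\Pi=-7n/50$ completes the proof. ∎

### EC.1.4. Proof of Proposition 2

Fix $r$. Keep $x$, and pad $t^r,Q^r,T^r$ with zeros outside $N_r$. Padding preserves both constraints of (C-F), so the result is feasible for the one-cluster problem. Its value is $\Delta^r-\bar vx$.

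Replacing $Q$ by zero preserves feasibility and gives the value $\Delta^r_\mu-\bar vx$. Replacing $t$ and $T$ by zero as well is feasible because $0\le x\le1$, and gives the value $-\bar vx$. Thus $\Phi_B\le G^r-\bar vx$ for every $r$. Subtracting $\Phi_C$ proves the claim. ∎

### EC.1.5. Proof of Proposition 3

The first inequality follows from $\mathscr F\subseteq\mathscr F^c$. For the second, note that (1) implies

$$
Z\le X+Y\quad\Longrightarrow\quad\mathrm{CVaR}_\eta(Z)\le\mathrm{CVaR}_\eta(X)+\mathbb E[Y^+]/\eta. \tag{EC.5}
$$

Fix $r$, let $J=[n]\setminus N_r$, and write $\pi_r$ for the profit of cluster $r$. Put

$$
b=\sum_{i\in J}(p_i-c_i)\mu_i,\qquad s=\sum_{i\in J}p_i\sqrt{\Sigma_{ii}}.
$$

Under any $F\in\mathscr F^c$, both $(\tilde d_i-\mu_i)^+$ and $(\mu_i-\tilde d_i)^+$ have expectation $\frac12\mathbb E|\tilde d_i-\mu_i|\le\frac12\sqrt{\Sigma_{ii}}$.

**Step 1: Upper bound on $\Pi$.**

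Any distribution of $\tilde d^r$ with the prescribed moments extends to a member of $\mathscr F$. Indeed, set

$$
\tilde d^J=\mu^J+\Sigma_{J,N_r}(\Sigma^r)^{-1}(\tilde d^r-\mu^r)+\tilde\xi,
$$

where $\tilde\xi$ is an independent centered Gaussian whose covariance is the Schur complement of $\Sigma^r$ in $\Sigma$. Item $i$ never earns more than $(p_i-c_i)\tilde d_i$, so every order satisfies

$$
\pi\le\pi_r+b+\sum_{i\in J}(p_i-c_i)(\tilde d_i-\mu_i).
$$

By (EC.5), $\Pi\le\Pi_r+b+s/(2\eta)$.

**Step 2: Lower bound on $\underline\Pi$.**

Order optimally for cluster $r$, and set $y_i=\mu_i$ for $i\in J$. Then

$$
\pi_r+b=\pi+\sum_{i\in J}p_i(\mu_i-\tilde d_i)^+.
$$

Applying (EC.5) under each $F\in\mathscr F^c$ gives $\Pi_r+b\le\underline\Pi+s/(2\eta)$.

The two steps together give $\eta(\Pi-\underline\Pi)\le s$. ∎
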